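\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\at}{at}
\DeclareMathOperator{\scc}{scc}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\BB}{\mathcal{B}}

\begin{document}

\title{Treewidth-Aware Translations of ASP:\\
Detecting Unfounded Sets by Unit Propagation\\ Can Require Exponential Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A normal logic program of treewidth~$k$, whose positive dependency graph has strongly-connected components of at most~$\ell$ atoms, can be translated into a CNF formula of treewidth $\OO(k\log(\min(k,\ell)+1))$.
Such translations preserve the answer sets.
We ask whether they can also preserve the characteristic inference of answer set solvers, which reject a partial assignment as soon as a true atom lies in an unfounded set.
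We prove that unit propagation cannot perform this inference within the above bound.
The worst-case treewidth of translations on which it does so is $\Theta(k\ell)$ for $\ell\leq k$, and $\Theta(2^k)$ for unrestricted~$\ell$.
For every $\varepsilon>0$ there is a $\delta>0$ such that it lies between $\Omega(k\ell^{1-\varepsilon})$ and $\OO(k\ell)$ for all $\ell\leq 2^{\delta k}$.
The lower bounds need no complexity assumption and hold for formulas of any size, with any auxiliary variables.
In particular, for $\ell\leq k$, writing levels in unary achieves the optimal treewidth among these translations, up to a constant factor.
\end{abstract}

\section{Introduction}

Answer Set Programming (ASP)~\cite{BET11} is a declarative formalism in which the solutions of a problem are described as the answer sets of a logic program.
There are two established ways to compute them for normal programs.
Native solvers~\cite{SNS02,GKS12} combine unit propagation with a dedicated check for \emph{unfounded sets}~\cite{VRS91}, that is, sets of atoms that have lost all support from outside.
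Translation-based systems~\cite{BD94,Janhunen06} express foundedness by additional clauses and leave the search to a SAT solver.

Treewidth measures how much of the structure of a program survives such a translation.
Hecher~\cite{Hecher22} translated programs of treewidth~$k$ into formulas of treewidth $\OO(k\log k)$, and showed that efficient translations cannot do better under the exponential time hypothesis (ETH).
Fandinno and Hecher~\cite{FH20} obtained $\OO(k\log(\ell+1))$ when every strongly-connected component (SCC) of the positive dependency graph has at most~$\ell$ atoms.
Their reduction guesses the level of every atom in binary.
The guessed levels certify an answer set, but nothing guarantees that a solver notices an unfounded set before it has branched on them.

It is therefore natural to try to improve these translations so that unit propagation alone takes over the unfounded-set check.
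We call a translation \emph{detecting} if unit propagation refutes every partial assignment under which some true atom lies in an unfounded set.
We show that this improvement is impossible at the known treewidth, and we quantify its cost.

\smallskip\noindent\textbf{Contributions.}
Let $W(k,\ell)$ be the least number such that every normal program of treewidth at most~$k$ and SCC size at most~$\ell$ has a detecting translation of treewidth at most $W(k,\ell)$.
No bound is placed on the size of the translation or on the time needed to find it.
\begin{enumerate}
\item We prove $W(k,\ell)\geq 2^{k-3}-1$ for $k\geq3$ and $\ell\geq(3k)^k$.
The same construction gives $W(k,\ell)=\Omega(k\ell^{1-\varepsilon})$ for every fixed $\varepsilon>0$ and all $\ell\leq2^{\delta k}$, where $\delta>0$ depends on~$\varepsilon$ (Theorem~\ref{thm:large}).
Thus the cost keeps growing long after $\ell$ exceeds~$k$, the point at which it levels off for unrestricted translations.
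\item For $\ell\leq k$, which is the range where bounding the SCC size helps in~\cite{FH20}, a different argument gives $W(k,\ell)=\Omega(k\ell)$ (Theorem~\ref{thm:small}).
\item We adapt two known techniques to obtain $W(k,\ell)=\OO(\min(k\ell,2^k))$ (Theorem~\ref{thm:upper}).
These translations also reproduce the other basic propagation rules of a native solver.
Hence $W(k,\ell)=\Theta(k\ell)$ for $\ell\leq k$ and $W(k,\ell)=\Theta(2^k)$ for $\ell\geq(3k)^k$.
It also follows that the lower bounds apply to translations into tight programs (Corollary~\ref{cor:tight}).
\end{enumerate}

\smallskip\noindent\textbf{Related Work.}
The closest earlier lower bounds concern translations with no requirement on propagation.
Besides the bound of~\cite{Hecher22}, Hecher~\cite{Hecher23} proved ETH-based bounds for programs of bounded SCC size and bounded tightness width, and Hecher and Kiesel~\cite{HK23} studied the limits of cycle breaking for counting.
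For translations that only have to preserve the projected answer sets, no lower bound can exceed $\OO(k\log k)$.
Lifschitz and Razborov~\cite{LR06} gave a conditional size bound for translations without auxiliary variables.

Gebser and Schaub~\cite{GS06} described native ASP inferences as unit propagation.
The trade-off between size and propagation strength is well known for encodings of acyclicity~\cite{GJR14,RR22}.
Bessiere et al.~\cite{BKNW09} derived size bounds for propagating encodings from monotone circuit complexity, and we rely on the same monotonicity of unit propagation.
Bounding the treewidth of an encoding by cutting and pasting models, as in our Lemma~\ref{lem:sep}, goes back to~\cite{BKM11,MW20}.
Since unit propagation computes a least fixed point, while unfoundedness is the complement of one, our problem also resembles the complementation of two-way automata.
An exponential bound for the nondeterministic case has recently been announced~\cite{OpenAI26}; we do not use it.

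Our $\OO(k\ell)$ translation unfolds the derivation of atoms in stages, much like the treewidth-aware cycle breaking of Eiter, Hecher and Kiesel~\cite{EHK21}.
Our $\OO(2^k)$ translation stores in clauses the kind of tables used by Jakl, Pichler and Woltran~\cite{JPW09}.
The main contribution of this paper lies in the lower bounds.

\section{Background}

We write $[n]$ for $\{1,\ldots,n\}$.
An \emph{assignment} is a consistent set of literals; it may be partial.
Two assignments \emph{agree} on a set of variables if they contain the same literals over this set.

\smallskip\noindent\textbf{Answer Set Programming (ASP).}
A \emph{normal program}~$\Pi$ is a finite set of rules~$r$ of the form
$a\leftarrow b_1,\ldots,b_i,\neg b_{i+1},\ldots,\neg b_j$.
The head~$a$ may be absent, in which case $r$ is a \emph{constraint}.
We let $B_r^+=\{b_1,\ldots,b_i\}$ and write $\at(r)$ and $\at(\Pi)$ for the atoms of~$r$ and~$\Pi$.
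The \emph{clause of~$r$} states that its body implies its head.
A set~$I$ of atoms is an \emph{answer set} if it is a minimal model of the program obtained by dropping all rules that have a body literal $\neg b$ with $b\in I$, and then dropping the remaining negative literals.

The \emph{positive dependency graph} has an edge from each atom in~$B_r^+$ to the head of~$r$.
We write $\scc(a)$ for the SCC of atom~$a$.
The \emph{SCC size} of~$\Pi$ is the largest number of atoms in an SCC, and $\Pi$ is \emph{tight} if the graph is acyclic.

An assignment~$\alpha$ \emph{blocks} a rule if it falsifies one of its body literals.
A rule~$r$ is \emph{external} for $U\subseteq\at(\Pi)$ if its head is in~$U$ and $B_r^+\cap U=\emptyset$.
The set~$U$ is \emph{unfounded under~$\alpha$} if $\alpha$ blocks all its external rules.
A model~$I$ of~$\Pi$, viewed as a total assignment, is an answer set if and only if no set that is unfounded under~$I$ contains a true atom~\cite{LRS97}.

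\smallskip\noindent\textbf{Tree Decompositions (TDs).}
A \emph{TD} of a graph is a tree whose nodes~$t$ carry \emph{bags}~$\chi(t)$ of vertices, such that every edge lies within a bag and the nodes containing any given vertex form a nonempty subtree.
Its \emph{width} is the largest bag size minus one, and the \emph{treewidth} of the graph is the least width of a TD.
The \emph{primal graph}~$G_\Pi$ joins atoms that share a rule, and the primal graph~$G_F$ of a CNF formula~$F$ joins variables that share a clause.
The treewidth of a program or formula is that of its primal graph.

\smallskip\noindent\textbf{Unit Propagation and Translations.}
An assignment is \emph{closed} for~$F$ if every clause has a true literal or at least two unassigned literals.
Models are closed, and so are intersections of closed assignments.
Unit propagation from~$\alpha$ finds a conflict exactly if $\alpha$ has no closed extension.
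Otherwise it computes the least closed extension.

\begin{definition}
A \emph{translation} of~$\Pi$ is a CNF formula~$F$ over $\at(\Pi)$ and auxiliary variables whose models, restricted to $\at(\Pi)$, are exactly the answer sets of~$\Pi$.
It is \emph{detecting} if, for every closed assignment~$\gamma$, no set that is unfounded under~$\gamma$ contains an atom that is true in~$\gamma$.
It is \emph{propagating} if every closed assignment~$\gamma$ satisfies the following conditions.
\begin{itemize}
\item[(P1)] $\gamma$ is closed for the clauses of the rules of~$\Pi$.
\item[(P2)] If $a$ is true and $r$ is the only unblocked rule with head~$a$, then all body literals of~$r$ are true.
\item[(P3)] Every atom of a set that is unfounded under~$\gamma$ is false.
\end{itemize}
\end{definition}

Unfounded sets stay unfounded when an assignment is extended, so this notion of detection is the one from the introduction.
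Conditions (P1)--(P3) describe the propagation of a native solver without lookahead~\cite{SNS02}.
By~(P3), every propagating translation is detecting.
We prove lower bounds for the weaker notion and upper bounds for the stronger one.

\begin{example}
Consider the program
$\{x\leftarrow\neg\hat x;\ \hat x\leftarrow\neg x;\ a\leftarrow x;\ a\leftarrow b;\ b\leftarrow a\}$.
The only external rule for $\{a,b\}$ is $a\leftarrow x$.
On a detecting translation, unit propagation refutes $\{\neg x,a\}$.
On a propagating one, it derives $\neg a$ and $\neg b$ from~$\neg x$.
\end{example}

\section{Lower Bounds for Treewidth and Positive Cycles}

This section proves the following two theorems.

\begin{theorem}[Large SCCs]\label{thm:large}\leavevmode
\begin{itemize}
\item[(a)] If $k\geq3$ and $\ell\geq(3k)^k$, then $W(k,\ell)\geq2^{k-3}-1$.
\item[(b)] For every $\varepsilon>0$ there are $c,\delta>0$ such that $W(k,\ell)\geq c\,k\ell^{1-\varepsilon}$ for all sufficiently large~$k$ and all $1\leq\ell\leq2^{\delta k}$.
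\end{itemize}
\end{theorem}

\begin{theorem}[Small SCCs]\label{thm:small}
There is a $c>0$ such that $W(k,\ell)\geq c\,k\ell$ for all sufficiently large~$k$ and all $1\leq\ell\leq k$.
\end{theorem}

Both proofs use the fact that unit propagation assigns each variable at most once.
We find a small separator in the translation and then block more and more rules, in such a way that new variables of the separator keep being assigned.

\subsection{Boards and Separators}\label{sec:boards}

A \emph{board}~$\BB$ consists of nonempty lists $R_1,\ldots,R_n$ of rules, called \emph{menus}, together with some atoms of these rules, called \emph{goals}.
Every rule has a head and no negative literal.
Different occurrences of a rule count as different rules.
A \emph{position} is a set~$P$ of rules of~$\BB$.
It is \emph{alive} if its least model contains all goals, and \emph{dead} otherwise.
The board has \emph{breadth} at most~$b$ if its primal graph has a TD with bags of size at most~$b$ in which each menu has all its atoms in one bag.

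For $M\geq1$, we turn~$\BB$ into a program $\Pi(\BB,M)$ with $M$ switchable copies of each menu.
For $i\in[n]$ and $c\in[M]$, we introduce a \emph{group} $X_{i,c}$ of new atoms $x_{i,c,1},\ldots,x_{i,c,2|R_i|}$, called \emph{switches}, and a new atom~$\hat x$ for each switch~$x$.
The rules are the following.
\begin{align}
&x\leftarrow\neg\hat x,\qquad \hat x\leftarrow\neg x&&\text{for each switch }x\\
&\leftarrow x_{i,c,j},\,x_{i,c,j+1}&&\text{for }1\leq j<2|R_i|\label{r:tie}\\
&a\leftarrow B,\,x_{i,c,2j}&&\text{if }a\leftarrow B\text{ is the $j$-th rule of }R_i\label{r:guard}
\end{align}
The switch in Rule~(\ref{r:guard}) is the \emph{guard} of $a\leftarrow B$ in its group.
Every set of switches with no two consecutive members of a group determines one answer set.
Its board atoms form the least model of the rules that have a true guard.

If $\BB$ has breadth at most~$b$, where $b\geq 1$, then $\Pi(\BB,M)$ has treewidth at most $b+1$.
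To see this, attach to the bag of~$R_i$ one path for each group~$X_{i,c}$, whose bags add two consecutive switches at a time.
Then attach the bags $\{x,\hat x\}$.
The program has the same SCC size as the board.

A TD of a translation need not resemble a TD of the program.
Rules~(\ref{r:tie}) give us enough control over it.

\begin{lemma}[Separation]\label{lem:sep}
Let $F$ be a translation of $\Pi(\BB,M)$ of treewidth~$w$, where $3(n-1)(w+1)<M$.
Then we can select one group $X_i=X_{i,c_i}$ for each menu, and a set~$S$ of at most $(n-1)(w+1)$ variables, such that no component of $G_F-S$ meets two selected groups.
\end{lemma}
\begin{proof}
Take a TD of~$G_F$ of width~$w$ and maximum degree at most three in which every switch~$x$ has its own leaf, with bag~$\{x\}$.
The \emph{span} of a group is the smallest subtree that contains the leaves of its switches.

We first show that a tree edge~$e$ lies in at most $w+1$ spans.
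Suppose it lies in $s$ spans, and let $V_1,V_2$ be the variables in the bags on its two sides.
The $j$-th of these groups has consecutive switches $x_j\in V_1$ and $y_j\in V_2$.
For each $Q\subseteq[s]$ there is an answer set whose true switches are the $x_j$ with $j\in Q$ and the $y_j$ with $j\notin Q$.
Extend it to a model~$I_Q$ of~$F$.
Suppose that $I_Q$ and $I_{Q'}$ agree on $V_1\cap V_2$, where $j\in Q\setminus Q'$.
Every clause lies within~$V_1$ or within~$V_2$, so following $I_Q$ on~$V_1$ and $I_{Q'}$ on~$V_2$ gives a model of~$F$.
It makes both $x_j$ and~$y_j$ true, contrary to Rule~(\ref{r:tie}).
Hence the $2^s$ models differ on $V_1\cap V_2$, and $s\leq|V_1\cap V_2|\leq w+1$.
Every span has an edge, so each node lies in at most $3(w+1)$ spans.

Now root the tree and repeat the following step $n$ times.
Select a remaining group whose span has the deepest top node~$t$.
Remove all groups of the same menu and all groups whose span contains~$t$.
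Except in the last step, add $\chi(t)$ to~$S$.
Before a menu is selected it loses at most $3(n-1)(w+1)<M$ groups, so every menu is selected once.
A span that survives a step avoids~$t$, and its top is no deeper than~$t$.
It therefore contains no descendant of~$t$.
Thus $\chi(t)$ separates the selected group from all groups selected later.
\end{proof}

Fix such a selection.
For a position~$P$, let $\alpha(P)$ be the assignment that makes all goals true, all switches of unselected groups false, and the guards of all rules outside~$P$ false.

\begin{lemma}[Positions and Pasting]\label{lem:paste}
In the setting of Lemma~\ref{lem:sep}, let $F$ be detecting.
\begin{itemize}
\item[(a)] $\alpha(P)$ has a closed extension if and only if $P$ is alive.
\item[(b)] If closed assignments $\gamma_1,\ldots,\gamma_n$ agree on~$S$, then some closed assignment contains $\bigcap_i\gamma_i$ and agrees with $\gamma_i$ on~$X_i$ for every~$i$.
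\end{itemize}
\end{lemma}
\begin{proof}
(a) If $P$ is alive, switch on exactly the guards of~$P$ in the selected groups.
Guards are never consecutive, so this gives an answer set that satisfies $\alpha(P)$.
It extends to a model of~$F$.
If $P$ is dead, the board atoms outside its least model include a goal.
No rule of~$P$ is external for this set, so the set is unfounded under~$\alpha(P)$.
As $F$ is detecting, there is no closed extension.

(b) Follow $\gamma_i$ on the components of $G_F-S$ that meet~$X_i$, and follow $\gamma_1$ elsewhere.
The variables of a clause lie in~$S$ and at most one component.
On each clause, the result therefore agrees with one of the closed assignments~$\gamma_i$.
\end{proof}

For an alive position~$P$, we write $\gamma(P)$ for the least closed extension of~$\alpha(P)$.
If $P'\subseteq P$ is also alive, then $\gamma(P)\subseteq\gamma(P')$.

\subsection{A Lower Bound for Large SCCs}

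A \emph{threat} in an alive position~$P$ is a set $Y\subseteq P$, with at most one rule from each menu, such that $P\setminus Y$ is dead.
Two players play the following game, starting from the position that contains all rules.
In each round, Challenger discards any rules she likes, must be left with an alive position, and names a threat in it.
Responder then discards one rule of the threat.
The board has \emph{length} at least~$L$ if Challenger can play $L$ rounds against every Responder.
Subsets of dead positions are dead, so only the last of these $L$ responses can leave a dead position.

\begin{lemma}[Length Forces Treewidth]\label{lem:game}
If $\BB$ has $n$ menus and length at least $L\geq1$, then every detecting translation of $\Pi(\BB,3L)$ has treewidth at least $L/n-1$.
\end{lemma}
\begin{proof}
Suppose that the treewidth~$w$ satisfies $n(w+1)<L$.
Then Lemma~\ref{lem:sep} applies.
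Responder answers a threat~$Y$ in~$P$ as follows.
If $P\setminus\{r\}$ is dead for some $r\in Y$, he discards this rule.
Otherwise he discards a rule $r\in Y$ such that $\gamma(P\setminus\{r\})$ assigns more variables of~$S$ than $\gamma(P)$ does.

Such a rule exists.
If it did not, all $\gamma(P\setminus\{r\})$ with $r\in Y$ would agree with $\gamma(P)$ on~$S$.
Apply Lemma~\ref{lem:paste}(b) with $\gamma_i=\gamma(P\setminus\{r\})$ if $r$ is the rule of~$Y$ in~$R_i$, and with $\gamma_i=\gamma(P)$ if there is none.
This gives a closed extension of $\alpha(P\setminus Y)$, contradicting Lemma~\ref{lem:paste}(a).

Challenger can play $L$ rounds, so each of the first $L-1$ responses assigns a new variable of~$S$.
Thus $L\leq|S|+1\leq n(w+1)$, a contradiction.
\end{proof}

\subsubsection*{Constructing Long Games.}
It remains to find boards whose length per menu is much larger than their breadth.
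We replay a smaller board in several phases on the same atoms, in the spirit of Savitch's reuse of space~\cite{Savitch70}.
In each phase, many copies of the smaller board compete to derive the next atom of a clock.
Only one copy is used up, and all others can start afresh.

Fix integers $q\geq p\geq2$.
We define boards~$\BB_d$ with a single goal~$g$, which occurs in no body.
Board~$\BB_0$ has one menu, containing only the fact $g\leftarrow$.
For $\BB_{d+1}$, take $q$ disjoint copies of the non-goal atoms of~$\BB_d$ and new \emph{clock atoms} $a_1,\ldots,a_{p-1}$, and put $a_p=g$.
For a rule~$r$ of~$\BB_d$, a \emph{row} $i\in[q]$ and a \emph{column} $j\in[p]$, obtain the rule $r^{i,j}$ by
\begin{itemize}
\item replacing each non-goal atom by its $i$-th copy,
\item replacing $g$ by~$a_j$, and
\item adding $a_{j-1}$ to the body if $j>1$.
\end{itemize}
Each menu~$R$ of~$\BB_d$ and each row~$i$ give one menu of~$\BB_{d+1}$, which lists all $r^{i,j}$ with $r\in R$ and $j\in[p]$.
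The rules with superscript $i,j$ form the \emph{cell} $(i,j)$, which is a copy of~$\BB_d$.

\begin{example}
Let $p=2$.
Each menu of~$\BB_1$ consists of $b\leftarrow$ and $g\leftarrow b$, where $b$ is the clock atom.
With the new clock atom~$a$, each menu in row~$i$ of~$\BB_2$ consists of
\[
b_i\leftarrow\,;\qquad a\leftarrow b_i;\qquad b_i\leftarrow a;\qquad g\leftarrow b_i,a.
\]
These are the four steps of a two-bit counter.
Reusing $b_i$ in the second column creates a positive cycle through $a$ and~$b_i$.
\end{example}

\begin{lemma}[Amplification]\label{lem:amp}
The board~$\BB_d$ has $q^d$ menus of $p^d$ rules each, SCC size at most~$q^d$, breadth at most $d(p-1)+1$, and length at least
\[
L_d=\Bigl(pq-\frac{p(p+1)}2\Bigr)^d.
\]
\end{lemma}
\begin{proof}
We use induction on~$d$; the case $d=0$ is immediate, as are the numbers of menus and rules.
If $\BB_d$ has at most $q^d-1$ non-goal atoms, then $\BB_{d+1}$ has at most $q(q^d-1)+p-1\leq q^{d+1}-1$.
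This bounds the SCC size.
For the breadth, we maintain a TD that has $g$ in every bag.
Take $q$ copies of the TD for~$\BB_d$, add the $p-1$ clock atoms to all bags, and connect the copies into a tree.

For the length, Challenger plays on~$\BB_{d+1}$ in phases $j=1,\ldots,p$.
Call a cell alive if its remaining rules form an alive position of~$\BB_d$.
At the start of phase~$j$, there are distinct \emph{retired} rows $i_1,\ldots,i_{j-1}$ such that:
\begin{itemize}
\item the cells $(i_1,1),\ldots,(i_{j-1},j-1)$ are alive;
\item every other cell in a retired row, or in a column before~$j$, is empty;
\item all remaining cells are untouched.
\end{itemize}
Challenger starts her $L_d$-round strategy in each of the $q-j+1$ untouched cells of column~$j$.
We call these cells \emph{running}.
In each running cell she makes the discards for its next round, so that it is alive and has a pending threat.

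While at least two cells are running, she names the union~$Y$ of their pending threats.
The response completes a round in one cell.
If this cell has now completed $L_d$ rounds, she empties it and it stops running.
Otherwise she prepares its next round.
When only one running cell $(i_j,j)$ is left, she retires row~$i_j$ and empties its cells in later columns.
This restores the invariant.
The phase has taken at least $(q-j)L_d$ rounds, and $\sum_{j=1}^p(q-j)L_d=L_{d+1}$.

We check that her moves are legal.
Whenever she names~$Y$, every column has an alive cell.
An alive cell in column~$1$ derives~$a_1$, and one in a column $j'>1$ derives $a_{j'}$ from~$a_{j'-1}$.
So the position is alive.
Each menu belongs to a single row, so $Y$ has at most one rule from each menu.

Finally, suppose that all of~$Y$ is discarded.
Then every running cell is a dead position of~$\BB_d$, whose least model consists of non-goal atoms.
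Let $I$ contain the copies of these least models in their respective rows, all copied atoms of the retired rows, and $a_1,\ldots,a_{j-1}$.
The remaining rules in columns before~$j$ have their heads in~$I$.
Those in column~$j$ are satisfied by the choice of the least models.
Those in a column $j'>j$ have the body atom $a_{j'-1}\notin I$.
Hence $I$ is a model that omits~$g$, and $Y$ is a threat.
\end{proof}

\subsubsection*{Consequences for Treewidth.}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
(a) Choose $d=k-2$, $p=2$ and $q=3d$.
By Lemma~\ref{lem:amp}, the program $\Pi(\BB_d,3L_d)$ has treewidth at most $d+2=k$ and SCC size at most $(3k)^k$.
Bernoulli's inequality gives
\[
\frac{L_d}{q^d}=2^d\Bigl(1-\frac1{2d}\Bigr)^d\geq2^{d-1}=2^{k-3},
\]
and the claim follows from Lemma~\ref{lem:game}.

(b) We may assume $\varepsilon<1$.
Fix $p=q\geq3$ with $(p-1)/2\geq p^{1-\varepsilon/2}$.
Let $\delta=1/(2p)$ and $k\geq2p$, and put
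\[
d=\max(1,\lfloor\log_p\ell\rfloor),\qquad m=\Bigl\lfloor\frac{k-1}{dp}\Bigr\rfloor.
\]
Then $dp\leq k/2$, and hence $m\geq k/(4dp)$.
Take $m$ atom-disjoint copies of~$\BB_d$, merge corresponding menus, and keep all $m$ goals.
The resulting board has $p^d$ menus and breadth at most $mdp\leq k-1$.
Its SCC size is at most~$\ell$: either $p^d\leq\ell$, or $d=1$ and the board has no positive cycle.

Challenger can play $L_d-1$ rounds in each copy in turn, leaving every copy alive.
Since $L_d\geq3$, the length is at least $m(L_d-1)\geq mL_d/2$.
Lemma~\ref{lem:game} and $p^d\geq\ell/p$ give
\[
W(k,\ell)+1\geq\frac m2\Bigl(\frac{p-1}2\Bigr)^d\geq\frac{k}{8dp}\Bigl(\frac\ell p\Bigr)^{1-\varepsilon/2}.
\]
The claim follows because $p$ is fixed and $d=\OO(\ell^{\varepsilon/2})$.
\end{proof}

The increase can also be large compared with the size of the program.

\begin{corollary}
There is an infinite family of normal programs, of size~$N$ and treewidth $\OO(\log N)$, whose detecting translations all have treewidth $N^{\Omega(1)}$.
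\end{corollary}
\begin{proof}
Take $p=2$ and $q=4$, so that $L_d=5^d$.
The program $\Pi(\BB_d,3L_d)$ has $\Theta(40^d)$ rules, each with $\OO(d)$ atoms, and treewidth at most $d+2$.
Lemma~\ref{lem:game} gives the bound $(5/4)^d-1$.
\end{proof}

\subsection{A Tight Lower Bound for Small SCCs}

For Theorem~\ref{thm:small} we use only two menus.
We fix the order in which the $h$ atoms of an SCC are derived, one atom at a time, and show that each step can be made to cost $\Omega(h)$ variables of the separator on average.

A \emph{schedule} of a set of atoms lists each atom once, together with a \emph{label} from $\{1,2\}$.
The label of a triple~$U$ of atoms under a schedule is the label of the first atom of~$U$.
We need to know that the labels of many triples on few atoms are hard to predict.

\begin{lemma}[Prescribed Labels]\label{lem:sun}
Let $h$ be sufficiently large.
Let $H$ be a family of triples from a set of at most $h$ atoms, let $v=|\bigcup H|\geq1$, and prescribe a label for each triple.
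If a uniformly random schedule gives all triples their prescribed labels with probability at least~$h^{-4}$, then $|H|\leq35hv$.
\end{lemma}
\begin{proof}
A \emph{sunflower} is a family of sets whose pairwise intersections all equal one set, the \emph{kernel}.
The parts of its members outside the kernel are the \emph{petals}.
By the lemma of Erd\H{o}s and Rado~\cite{ER60}, every family of more than $6z^3$ triples contains a sunflower with $z$ members.

Suppose $|H|>35hv$, and put $s=\lceil h^{1/4}\rceil$.
For large~$h$, more than $17v^2+6(83s)^3$ triples have the same prescribed label, say~$1$.
Among them we find, one after another, $17$ sunflowers with $83s$ members each.
After finding one, we remove the triples that meet its kernel.
The kernel has at most two atoms, so this removes at most $v^2$ triples.
The $17$ kernels are then pairwise disjoint.
From each sunflower in turn, keep $s$ members whose petals avoid all kernels and all petals kept earlier.
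This is possible because at most $34+48s\leq82s$ atoms must be avoided, and each of them lies in at most one petal.
We obtain $17$ atom-disjoint sunflowers with $s$ members each.

Generate the schedule by giving each atom an independent uniform time in $[0,1]$ and an independent uniform label.
Consider one sunflower with a nonempty kernel.
The earliest time~$\tau$ in the kernel has density at most~$2$.
Given~$\tau$, each petal independently has probability at least $\tau/2$ that its earliest atom comes before~$\tau$ and has label~$2$.
So all $s$ triples get label~$1$ with probability at most
\[
\int_0^1 2(1-\tau/2)^s\,d\tau\leq\frac4s.
\]
If the kernel is empty, this probability is $2^{-s}\leq4/s$.
The $17$ events are independent, and $(4/s)^{17}<h^{-4}$ for large~$h$.
This contradicts the assumption.
\end{proof}

The board for Theorem~\ref{thm:small} has $m$ disjoint \emph{blocks} of $h$ atoms, and every atom is a goal.
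Each of its two menus $R_1,R_2$ contains the rule $a\leftarrow B$ for every block~$A$, every $a\in A$ and every $B\subseteq A\setminus\{a\}$.
The board has breadth at most $mh$ and SCC size~$h$.
Fix a detecting translation to which Lemma~\ref{lem:sep} applies, and use the notation of Section~\ref{sec:boards}.

\begin{lemma}[Cost of One Block]\label{lem:block}
Let $h$ be sufficiently large, and let $P$ be an alive position that contains all rules of a block~$A$.
By discarding only rules of~$A$, we can reach an alive position~$P'$ such that $\gamma(P')$ assigns at least $h^2/8000$ more variables of~$S$ than $\gamma(P)$ does.
\end{lemma}
\begin{proof}
For a schedule~$\sigma$ of~$A$, obtain $P_\sigma$ from~$P$ by keeping just one rule for each $a\in A$.
Its body consists of all atoms before~$a$, and it is taken from the menu named by the label of~$a$.
This position is alive.
For a nonempty set~$\Sigma$ of schedules, put
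\[
\gamma_\Sigma=\bigcap_{\sigma\in\Sigma}\gamma(P_\sigma).
\]
This is a closed extension of $\gamma(P)$.
Let $f(\Sigma)$ be the number of literals over~$S$ in $\gamma_\Sigma\setminus\gamma(P)$.
It suffices to find a set with $f(\Sigma)\geq h^2/8000$, so we may assume that $f(\Sigma)\leq h^2$ always holds.

\emph{A potential.}
A \emph{$j$-set} is a nonempty set of schedules that share their first $j$ entries, including the labels.
Its \emph{density} $\mu_j(\Sigma)$ is its fraction among all schedules with this prefix.
Define
\[
\varphi_j=\max\{f(\Sigma)+h^4\mu_j(\Sigma)\mid\Sigma\text{ is a $j$-set}\}.
\]
Sets of density one show that $\varphi_j\geq h^4$.
We claim that $\varphi_{j+1}\geq\varphi_j+h/3500$ for $0\leq j<\lfloor h/2\rfloor$.
This proves the lemma, since a set attaining $\varphi_{\lfloor h/2\rfloor}$ then has
$f(\Sigma)\geq\lfloor h/2\rfloor h/3500\geq h^2/8000$.

Let $\Sigma$ attain~$\varphi_j$.
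Since $f(\Sigma)\leq h^2$, we have $\mu_j(\Sigma)\geq1-h^{-2}$.
For a literal $y\notin\gamma_\Sigma$ over~$S$, let $Z_y=\{\sigma\in\Sigma\mid y\notin\gamma(P_\sigma)\}$.
Then
\begin{equation}\label{eq:dense}
\mu_j(Z_y)\geq h^{-4}.
\end{equation}
Otherwise $\Sigma\setminus Z_y$ would be a $j$-set with a larger potential, because it gains the literal~$y$.

\emph{A literal for each triple.}
Let $U$ be a triple of atoms of~$A$ outside the common prefix.
Let $\Sigma_i^U$ contain the schedules in~$\Sigma$ under which $U$ has label~$i$.
Both sets are nonempty, as $\mu_j(\Sigma)>1/2$.
The only rule of~$P_\sigma$ that is external for~$U$ is the rule of the first atom of~$U$.
Hence $\gamma_{\Sigma_2^U}$ falsifies the guards of all external rules for~$U$ in~$R_1$, and $\gamma_{\Sigma_1^U}$ does the same in~$R_2$.
If these two assignments agreed on~$S$, Lemma~\ref{lem:paste}(b) would give a closed extension of~$\alpha(P)$ under which $U$ is unfounded.
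This is impossible, because the atoms of~$U$ are goals.
So there are a literal $y(U)$ over~$S$ and a label $i(U)$ with
\begin{equation}\label{eq:witness}
y(U)\in\gamma_{\Sigma^U_{i(U)}}\setminus\gamma_\Sigma.
\end{equation}

For each literal~$y$ obtained in this way, let $H_y=\{U\mid y(U)=y\}$ and $V_y=\bigcup H_y$.
By~(\ref{eq:witness}), every schedule in~$Z_y$ gives every $U\in H_y$ the label different from~$i(U)$.
By~(\ref{eq:dense}), we can apply Lemma~\ref{lem:sun} to the atoms outside the prefix, and obtain $|H_y|\leq35h|V_y|$.
For large~$h$ we have $\binom{h-j}3\geq h^3/50$, and therefore
\[
\sum_y|V_y|\geq\frac1{35h}\binom{h-j}3\geq\frac{h^2}{1750}.
\]

\emph{Extending the prefix.}
Choose the next atom~$a$ and its label~$i$ uniformly among the $2(h-j)$ possibilities.
Let $\Sigma'$ contain the schedules of~$\Sigma$ that continue in this way.
It is always nonempty, since $1/(2h)>h^{-2}$, and the expectation of $\mu_{j+1}(\Sigma')$ is $\mu_j(\Sigma)$.
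If $a\in U\in H_y$ and $i=i(U)$, then $\Sigma'\subseteq\Sigma^U_{i(U)}$, so $y\in\gamma_{\Sigma'}\setminus\gamma_\Sigma$.
Thus $y$ is gained with probability at least $|V_y|/(2h)$.
No literal is lost, so the expectation of $f(\Sigma')$ is at least $f(\Sigma)+h/3500$.
Some choice attains the expected potential, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $h=\min(\ell,k-1)$ and $m=\lfloor(k-1)/h\rfloor$.
If $h$ is below the constant required by Lemma~\ref{lem:block}, then $\ell$ is bounded, and the bound $W(k,1)=\Omega(k)$ from Theorem~\ref{thm:large}(b) suffices.

Otherwise let $\BB$ be the board above.
The program $\Pi(\BB,3mh^2)$ has treewidth at most~$k$ and SCC size at most~$\ell$.
Consider a detecting translation of treewidth~$w$.
If $w+1<mh^2$, then Lemma~\ref{lem:sep} applies and gives $|S|\leq w+1$.
Applying Lemma~\ref{lem:block} to the $m$ blocks in turn gives $|S|\geq mh^2/8000$.
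So $w+1\geq mh^2/8000$ in every case.
Since $mh\geq(k-1)/2$ and $h\geq\ell/2$, the theorem follows.
\end{proof}

\section{Treewidth-Aware Reductions that Propagate}

We now turn to the upper bounds.

\begin{theorem}[Propagating Translations]\label{thm:upper}
Every normal program of treewidth at most $k\geq1$ and SCC size at most $\ell\geq1$ has a propagating translation of treewidth $\OO(\min(k\ell,2^k))$.
\end{theorem}

Fix such a program~$\Pi$ and a rooted TD of~$G_\Pi$ of width at most~$k$.
By duplicating bags, we may assume that each node has at most two children, and that every rule~$r$ is \emph{placed} at a node~$t$ of its own with $\at(r)\subseteq\chi(t)$.
All equivalences below are written as clauses in the usual way.

\subsection{Reduction with Unary Levels}

The variable~$\beta_r$ represents the body of rule~$r$.
The variable~$a^i$ states that $a$ is derived within $i$ stages inside its SCC, and $\beta_r^i$ states that $r$ provides such a derivation.
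We take the clause of every rule, together with the following formulas.
Here $a$ ranges over all atoms, $i$ over~$[\ell]$, and $\Pi_a$ is the set of rules with head~$a$.
\begin{align}
&\beta_r\leftrightarrow\bigwedge\{y\mid y\text{ is a body literal of }r\}&&\text{for }r\in\Pi\label{f:body}\\
&a\leftrightarrow\bigvee_{r\in\Pi_a}\beta_r\label{f:comp}\\
&\beta_r^i\leftrightarrow\beta_r\wedge\bigwedge_{b\in B_r^+\cap\scc(a)}b^{i-1}&&\text{for }r\in\Pi_a\label{f:stage}\\
&a^i\leftrightarrow\bigvee_{r\in\Pi_a}\beta_r^i\label{f:level}\\
&\neg a^0,\qquad a\rightarrow a^\ell\label{f:final}
\end{align}
As in~\cite{FH20}, the long disjunctions are evaluated along the TD.
Let $y$ be the left-hand side of Formula~(\ref{f:comp}) or~(\ref{f:level}).
For each node~$t$ with $a\in\chi(t)$, we introduce a variable~$o_t^y$.
It is defined as the disjunction of the variables $o_{t'}^y$ for the children~$t'$ that contain~$a$, and of the disjunct for the rule of~$\Pi_a$ placed at~$t$, if there is one.
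The formula for~$y$ is replaced by these definitions and by $y\leftrightarrow o_t^y$, where $t$ is the topmost node that contains~$a$.

\subsubsection*{Correctness and Treewidth-Awareness.}

\begin{lemma}[Unary Levels]\label{lem:unary}
The resulting formula is a propagating translation of treewidth $\OO(k\ell)$.
\end{lemma}
\begin{proof}
Let $\gamma$ be closed.
Condition~(P1) holds because the clauses of the rules are included.
If $r$ is blocked, then $\beta_r$ is false.
In a tree of disjunctions, the output is false if all inputs are false.
If the output is true and all inputs but one are false, the remaining input is true.
Thus Formulas~(\ref{f:body}) and~(\ref{f:comp}) give~(P2).

For~(P3), let $U$ be unfounded under~$\gamma$, and consider the SCCs~$C$ in topological order.
Assume that the atoms of~$U$ in earlier SCCs are false.
Then every rule with its head in $U\cap C$ is blocked or has a positive body atom in $U\cap C$.
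By induction on~$i$, Formulas~(\ref{f:stage})--(\ref{f:final}) make $a^i$ false for all $a\in U\cap C$.
The clause $a\rightarrow a^\ell$ then makes $a$ false.

Models are closed, so by (P1) and~(P3) they restrict to answer sets.
Conversely, given an answer set~$I$, set the auxiliary variables according to their definitions.
Formula~(\ref{f:comp}) holds because $I$ is a model in which every true atom is supported.
For an SCC~$C$, list $I\cap C$ in an order of derivation.
By induction on~$i$, the variable $a^i$ is true for the first $i$ atoms of this list.
As $|C|\leq\ell$, Formula~(\ref{f:final}) holds.

For the treewidth, add to each bag $\chi(t)$ the variables~$a^i$ of its atoms, the $o$-variables of~$t$ and of its children, and the variables $\beta_r,\beta_r^i$ of the rule placed at~$t$.
This gives a TD of the formula with bags of size $\OO(k\ell)$.
\end{proof}

\subsection{Reduction for Unbounded SCCs}

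We keep the clauses of the rules and Formulas~(\ref{f:body}) and~(\ref{f:comp}), again evaluated along the TD.
In place of levels, we pass fragments of unfounded sets in both directions.
For every ordered pair $(s,t)$ of adjacent nodes and every $V\subseteq\chi(s)\cap\chi(t)$, we introduce a variable $u_{s\to t}^V$.
For $V\subseteq\chi(t)$, let $E_t(V)$ be $\neg\beta_r$ if a rule~$r$ that is external for~$V$ is placed at~$t$, and let it be true otherwise.
With $N(t)$ denoting the neighbors of~$t$, we add the following clauses for every node~$t$ and every $V\subseteq\chi(t)$.
\begin{align}
&E_t(V)\wedge\bigwedge_{s\in N(t)\setminus\{t'\}}u_{s\to t}^{V\cap\chi(s)}\ \rightarrow\ u_{t\to t'}^{V\cap\chi(t')}&&\text{for }t'\in N(t)\label{f:pass}\\
&E_t(V)\wedge\bigwedge_{s\in N(t)}u_{s\to t}^{V\cap\chi(s)}\ \rightarrow\ \neg a&&\text{for }a\in V\label{f:false}
\end{align}

\subsubsection*{Correctness and Treewidth-Awareness.}

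\begin{lemma}[Unbounded SCCs]\label{lem:sets}
The resulting formula is a propagating translation of treewidth $\OO(2^k)$.
\end{lemma}
\begin{proof}
Conditions (P1) and~(P2) hold as before.
Let $U$ be unfounded under a closed assignment.
A rule placed at~$t$ is external for~$U$ exactly if it is external for $U\cap\chi(t)$, so every $E_t(U\cap\chi(t))$ is true.
By induction on the number of nodes on the $s$-side of an edge $\{s,t\}$, Clauses~(\ref{f:pass}) make $u_{s\to t}^{U\cap\chi(s)\cap\chi(t)}$ true.
Clauses~(\ref{f:false}) then falsify all atoms of~$U$.
This proves~(P3), and it follows that models restrict to answer sets.

Conversely, let $I$ be an answer set, and set the $\beta$- and $o$-variables according to their definitions.
Make $u_{s\to t}^V$ true exactly if it has a \emph{witness}.
This is a set~$U$ of atoms from the bags on the $s$-side, with $U\cap\chi(t)=V$, such that $I$ blocks all external rules for~$U$ that are placed on this side.
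If the premise of Clause~(\ref{f:pass}) or~(\ref{f:false}) holds, take the union of~$V$ and the witnesses in the premise.
By the connectedness condition of TDs, this union coincides with~$V$ on~$\chi(t)$, and with each witness on the atoms of its side.
For Clause~(\ref{f:pass}), it is a witness for the conclusion.
For Clause~(\ref{f:false}), it is unfounded under~$I$, so $a\notin I$.

For the treewidth, add to each bag its $\beta$- and $o$-variables as before, and the $u$-variables of its at most three incident edges.
The bags have size at most $6\cdot2^{k+1}+\OO(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use Lemma~\ref{lem:unary} if $k\ell\leq2^k$, and Lemma~\ref{lem:sets} otherwise.
\end{proof}

The reduction of~\cite{FH20} passes through a tight program.
Stopping at that point and running a native solver does not avoid our bounds.

\begin{corollary}[Translations to Tight ASP]\label{cor:tight}
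Let $\Pi'$ be a tight normal program of treewidth $k'\geq1$ with $\at(\Pi)\subseteq\at(\Pi')$, whose answer sets restrict exactly to those of~$\Pi$.
Suppose that no assignment satisfying (P1)--(P3) for~$\Pi'$ has a true atom in an unfounded set of~$\Pi$.
Then $\Pi$ has a detecting translation of treewidth $\OO(k')$.
Hence the bounds of Theorems~\ref{thm:large} and~\ref{thm:small} hold for such tight programs as well, up to a constant factor.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:unary} to~$\Pi'$ with $\ell=1$.
The result is also a translation of~$\Pi$, and its closed assignments satisfy (P1)--(P3) for~$\Pi'$.
\end{proof}

\section{Conclusion and Future Work}

Positive cycles increase the treewidth of a translation to SAT by only a logarithmic factor when just the answer sets have to be preserved.
We have shown that this no longer holds when unit propagation must detect unfounded sets under partial assignments.
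The worst-case treewidth then becomes $\Theta(k\ell)$ for SCC size $\ell\leq k$, and $\Theta(2^k)$ for unrestricted SCCs.
These bounds concern the structure of the formula; they are not bounds on the running time of a solver that learns clauses.

For $k<\ell<(3k)^k$, our bounds do not in general match up to a constant factor.
It would be interesting to remove the loss of~$\ell^{\varepsilon}$ in Theorem~\ref{thm:large}(b), and to find the least SCC size at which treewidth $\Omega(2^k)$ is needed.
Another open question is how much treewidth can be saved if the SAT solver uses a stronger inference, such as failed-literal detection, since our pasting argument is specific to unit propagation.

\end{document}
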